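# Bootstrap of Little Bags for Orthogonal Random Forests with Infinite-Variance Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the Bootstrap of Little Bags for random forests requires a score with finite variance. Yet in a longitudinal simulation study of Qiu et al. (2025), the interval of the least-squares orthogonal forest covers as often under Cauchy errors as under normal errors. We ask when such intervals are valid without moments. We assume a scalar treatment, location-shift errors satisfying a weak tail condition, honest trees with a polynomially small subsampling fraction, and rate conditions on the number of trees, the bias and the nuisance estimators. For any splitting criterion and any within-subject error dependence, the studentized estimator is asymptotically a self-normalized sum of independent terms. Under regularly varying errors, with visit counts and treatment noise independent of the modifiers, its limit law does not depend on the forest. The usual 95% interval is then asymptotically valid if either the error tails or the treatment noise are symmetric, although the estimator is inconsistent under Cauchy errors. Without symmetry, the coverage at tail index one can be arbitrarily close to zero. Finally, when the treatment noise is independent of the modifiers and visit counts, redrawing it gives an asymptotically exact interval that needs no symmetry, no tail index and no new trees.

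**Keywords:** Bootstrap of Little Bags; Heavy Tails; Longitudinal Data; Orthogonal Random Forest; Self-Normalization.

## 1 Introduction

Random forests are widely used to estimate heterogeneous treatment effects, in large part because they come with confidence intervals. These are usually computed by the Bootstrap of Little Bags (BLB), which compares groups of trees grown on different half-samples (Sexton and Laake, 2009; Athey et al., 2019). In this paper, we study what these intervals do when the outcome has no variance, or even no mean.

Our study is motivated by Table 2 of Qiu et al. (2025). These authors proposed an orthogonal quantile forest for heavy-tailed longitudinal outcomes and compared it with the least-squares orthogonal random forest (ORF) of Oprescu et al. (2019). As they note, the guarantees for ORF are lost when the error variance is infinite. Indeed, replacing normal errors by Cauchy errors increases the average length of its 95% interval from 0.340 to 16.890. Its coverage, however, only moves from 0.911 to 0.917. Is this an accident of the design, or does BLB remain valid when there is no variance to estimate?

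To our knowledge, existing forest theory does not answer this question. Wager and Athey (2018) require more than two moments, Peng et al. (2022) work with finite variances, and Oprescu et al. (2019) assume a bounded score. The analysis of half-sampling by Ritzwoller and Syrgkanis (2026) rests on sub-exponential kernels. Heavy-tailed outcomes have instead been handled by changing to a quantile score (Qiu et al., 2025) or a Huber score (Qiu et al., 2026).

Much more is known about sums of independent variables. The ordinary bootstrap fails for heavy-tailed means (Athreya, 1987), while Student's statistic has a non-normal limit (Logan et al., 1973; LePage et al., 1981; Giné et al., 1997). Efron (1969) studied its conservativeness under symmetry, and Bakirov and Székely (2006) proved it for Gaussian scale mixtures at small test levels. The link between random subsamples and sign changes goes back to Hartigan (1969). LePage and Podgórski (1996) obtained regression inference without second moments by permuting residuals. We use all of these ideas.

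These results do not apply directly to a forest. Honesty holds only within a tree, so an outlier that dominates the estimate in some trees also places the splits in others. The usual control of this dependence compares variances, which are now infinite. The Monte Carlo correction in BLB and the insensitivity to nuisance estimation are also justified through variances.

Our main contributions are as follows. They concern a location-shift model with a scalar treatment and honest trees with subsample size at most $n^{1-\nu}$, under the tail and rate conditions summarized in Section 3. First, we show that the BLB statistic is asymptotically a self-normalized sum, whatever the splitting criterion. Second, for regularly varying errors, with visit counts and treatment noise independent of the modifiers, we derive its limit law and prove that the 95% interval is valid under either of two symmetry conditions. Third, we show that at tail index one, skewed errors and an unbalanced binary treatment can destroy the coverage. Fourth, for treatment noise independent of the modifiers and visit counts, we construct an asymptotically exact interval that requires no symmetry.

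Section 2 describes the estimator and the two intervals, and Section 3 states the results. Section 4 returns to the motivating experiment, and Section 5 discusses limitations. The formal assumptions and all proofs are in the Supplementary Materials that follow.

## 2 Methods

### 2.1 Model

We observe $2n$ independent and identically distributed subjects. Subject $i$ has modifiers $X_i\in[0,1]^{p_x}$ and $1\le m_i\le\bar m$ visits, where $p_x$ and $\bar m$ are fixed. At visit $j$,

$$
Y_{ij}=\theta(X_i)T_{ij}+\beta(X_i)^\top W_{ij}+\varepsilon_{ij},\qquad T_{ij}=\ell(X_i)^\top W_{ij}+e_{ij}.
$$

The confounders $W_{ij}$ include an intercept, and their dimension may grow with $n$. We regard $\boldsymbol\varepsilon_i$ and $\mathbf e_i$ as vectors in $\mathbb R^{\bar m}$, of which the first $m_i$ entries are used.

The error vector is independent of all other variables. Its entries have a common law and may be arbitrarily dependent. Thus $\theta(x)$ is the effect at every quantile, and the least-squares and quantile forests have the same target. We fix $x_0$ and write $\theta_0=\theta(x_0)$ and $q=\beta+\theta\ell$.

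### 2.2 Orthogonal Forest Estimation

One half of the subjects gives estimates $\tilde q$ and $\tilde\ell$ of $q(x_0)$ and $\ell(x_0)$. For the other half, indexed by $i=1,\dots,n$, put $\tilde Y_{ij}=Y_{ij}-\tilde q^\top W_{ij}$ and $\tilde T_{ij}=T_{ij}-\tilde\ell^\top W_{ij}$. The ORF score, with the subject weighting of Qiu et al. (2025), is

$$
\psi_i(\vartheta)=\frac1{m_i}\sum_{j=1}^{m_i}(\tilde Y_{ij}-\vartheta\tilde T_{ij})\tilde T_{ij}.
$$

We take $n$ and the subsample size $s$ to be even, and form the bags as in Athey et al. (2019).

**Step 1.** Draw $G$ independent, uniformly random subsets $\mathcal H_1,\dots,\mathcal H_G$ of size $n/2$.

**Step 2.** In each bag, grow $R$ trees independently. Each tree draws $s$ subjects from the bag without replacement and divides them at random into a splitting half $I$ and an estimation half $J$.

**Step 3.** Tree $r$ of bag $g$ gives equal weights $\alpha_{igr}$, summing to one, to the members of $J$ in the leaf of $x_0$. Let $\alpha_i=(GR)^{-1}\sum_{g,r}\alpha_{igr}$.

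**Step 4.** Let $\hat\theta$ solve $\sum_i\alpha_i\psi_i(\hat\theta)=0$, and put $\hat M=\sum_i\alpha_im_i^{-1}\sum_j\tilde T_{ij}^2$.

### 2.3 Bootstrap of Little Bags

Let $\Psi_{gr}=\sum_i\alpha_{igr}\psi_i(\hat\theta)$ and $\bar\Psi_g=R^{-1}\sum_r\Psi_{gr}$. The between-bag variance, corrected for the variation within bags, is

$$
\hat H=\frac1G\sum_g\Big\{\bar\Psi_g^2-\frac{\sum_r(\Psi_{gr}-\bar\Psi_g)^2}{R(R-1)}\Big\}
=\frac1{GR(R-1)}\sum_g\sum_{r\ne r'}\Psi_{gr}\Psi_{gr'}. \tag{1}
$$

With $\hat\sigma=\max(\hat H,0)^{1/2}/\hat M$, the BLB statistic and interval are

$$
t_n=(\hat\theta-\theta_0)/\hat\sigma,\qquad \mathcal I_n=\hat\theta\pm z_{1-\alpha/2}\hat\sigma .
$$

### 2.4 Redrawing the Treatment Noise

Our alternative interval holds the weights and outcome residuals fixed, and resamples only the light-tailed factor of the score. Consider the subjects with $m_i=\bar m$ and $\|X_i-x_0\|\le1/\log n$. Let $\hat P_e$ be the centered empirical law of their vectors $(\tilde T_{i1},\dots,\tilde T_{i\bar m})$. Draw $\mathbf e_1^\dagger,\dots,\mathbf e_n^\dagger$ independently from $\hat P_e$, and form

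$$
L^\dagger=\sum_i\frac{\alpha_i}{m_i}\sum_{j=1}^{m_i}\hat\varepsilon_{ij}e_{ij}^\dagger,\qquad \hat\varepsilon_{ij}=\tilde Y_{ij}-\hat\theta\tilde T_{ij}.
$$

If $\hat c_p$ is the $p$-quantile of $L^\dagger$ given the data and the forest, the interval is

$$
\mathcal I_n^\dagger=\big[\hat\theta-\hat c_{1-\alpha/2}/\hat M,\ \hat\theta-\hat c_{\alpha/2}/\hat M\big].
$$

## 3 Theoretical Properties

The assumptions are stated formally in Section S1. Assumption 1 requires honest rectangular leaves with between $k$ and $2k$ estimation subjects, $s\le n^{1-\nu}$, and enough trees. It allows bags of only two trees. Assumption 2 gives smoothness and moment conditions on the design. Assumption 3 is a tail condition that covers the domain of attraction of every stable law, after centering when the index exceeds one. Assumption 4 bounds the bias and the nuisance errors.

Define the effective sample size $N$ and the scale $a_n$ by

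$$
N=kn/s,\qquad Q(u)=E\min(\varepsilon_{11}^2/u^2,1),\qquad NQ(Na_n)=1.
$$

For a stable index $\kappa\in(0,2]$ we have $a_n=N^{1/\kappa-1+o(1)}$. Let $w_i=w(X_i)=E(\alpha_i\mid X_i)$, and put

$$
\psi_i^\circ=\frac1{m_i}\sum_{j=1}^{m_i}\varepsilon_{ij}e_{ij},\qquad L=\sum_iw_i\psi_i^\circ,\qquad D^2=\sum_i(w_i\psi_i^\circ)^2.
$$

The terms of $L$ are independent.

**Theorem 3.1 (Self-Normalization).** *Under Assumptions 1–4, $D=a_nn^{o_p(1)}$, $L/D=O_p(1)$, and*

$$
\hat M(\hat\theta-\theta_0)=L+o_p(D),\qquad \hat H/D^2\overset p\longrightarrow1.
$$

*In particular, $t_n=L/D+o_p(1)$.*

Thus BLB tracks the realized sum of squares $D^2$, whether or not its expectation is finite.

For the limit law we add Assumption 5. It requires that $(m,\mathbf e)$ be independent of $X$, and that $\boldsymbol\varepsilon$ be regularly varying with index $\kappa\in(0,2)$. Let $\Theta$ be its spectral vector, that is, the limiting direction of a large error. With $\Theta$ independent of $(m,\mathbf e)$, put $V=m^{-1}\sum_{j\le m}\Theta_je_j$ and

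$$
\zeta=\sum_{l\ge1}\Gamma_l^{-1/\kappa}V_l,\qquad \chi=\sum_{l\ge1}\Gamma_l^{-2/\kappa}V_l^2. \tag{2}
$$

Here the $V_l$ are independent copies of $V$, and the $\Gamma_l$ are the points of an independent unit-rate Poisson process. Both series converge almost surely, because $EV=0$ and $EV^2<\infty$.

**Theorem 3.2 (Limit Distribution).** *Let Assumptions 1–4 hold.*

*(a) If $\varepsilon_{11}$ is in the domain of attraction of the normal law, then $t_n\overset d\to N(0,1)$.*

*(b) Under Assumption 5, there are scales $B_n=N^{1/\kappa-1+o_p(1)}$, depending on the sample only through the modifiers, such that*

$$
B_n^{-1}(\hat\theta-\theta_0,\ \hat\sigma)\overset d\longrightarrow(\zeta,\sqrt\chi),\qquad t_n\overset d\longrightarrow\zeta/\sqrt\chi .
$$

*If also $uP(|\varepsilon_{11}|>u)$ has a finite positive limit, as for Cauchy errors, then $B_n$ converges in probability to a positive constant that does not depend on the forest.*

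Under Cauchy errors, therefore, the estimator is inconsistent and the standard error has a random limit. The interval nevertheless covers.

**Theorem 3.3 (Coverage without Moments).** *Let Assumptions 1–4 hold and let $0<\alpha\le0.083$. Then $\liminf_nP(\theta_0\in\mathcal I_n)\ge1-\alpha$ in each of the following cases:*

*(a) $\boldsymbol\varepsilon$ is a mixture of centered Gaussian vectors, such as a multivariate $t$ or Cauchy vector;*

*(b) Assumption 5 holds, and either $\Theta\overset d=-\Theta$ or $(m,\mathbf e)\overset d=(m,-\mathbf e)$.*

With symmetric treatment noise, case (b) allows errors that are arbitrarily skewed. The next result shows that the two symmetries cannot both be dropped.

**Theorem 3.4 (Failure at Tail Index One).** *Let Assumptions 1–5 hold with $\kappa=1$. Let $(\zeta_0,\chi_0)$ be the pair (2) when $V$ is a fair random sign. Then*

$$
t_n\overset d\longrightarrow\frac{\zeta_0+b}{\sqrt{\chi_0}},\qquad b=-\frac{E(V\log|V|)}{E|V|}.
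$$

*In particular, suppose that $\bar m=1$ and the treatment is Bernoulli$(\pi)$, independently of $(X,W)$. Then*

$$
b=\frac{E\Theta}2\log\frac\pi{1-\pi},\qquad E\Theta=\lim_{u\to\infty}\frac{P(\varepsilon>u)-P(\varepsilon<-u)}{P(|\varepsilon|>u)}.
$$

*If $E\Theta\neq0$, then $\lim_{\pi\to0}\limsup_nP(\theta_0\in\mathcal I_n)=0$ for every $\alpha\in(0,1)$.*

The shift $b$ is the familiar logarithmic centering of stable laws with index one. In this randomized design, Theorems 3.3 and 3.4 show that the 95% interval is asymptotically valid for every allocation $\pi$ if and only if the error tails are balanced. Redrawing the treatment noise removes this restriction.

**Theorem 3.5 (Exact Coverage).** *Let Assumptions 1–4 hold. Suppose that $\mathbf e$ has a fixed law and is independent of $(X,m)$, and that $P(m=\bar m\mid X)$ is bounded away from zero. Then $P(\theta_0\in\mathcal I_n^\dagger)\to1-\alpha$ for every $\alpha\in(0,1)$.*

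Theorem 3.5 does not require regular variation, and the same procedure applies to light and heavy tails.

## 4 Application to the Motivating Experiment

We have run no new simulations, and only interpret those of Qiu et al. (2025). Their Setting 1 with multivariate Cauchy errors satisfies Assumptions 2, 3 and 5, and both cases of Theorem 3.3. Their choice $s=0.3n$ lies outside our asymptotic regime, as it does theirs. The theorems thus give a reason why the coverage does not collapse, but they do not predict the figure 0.917.

Their table also reports a coverage of only 0.784 for the "expected prediction", defined as the average estimate over 200 replications. By Theorem 3.2, $\hat\theta-\theta_0$ has a centered Cauchy limit in this design. An average of 200 independent replications has the same limit. In our regime this target is therefore as noisy as a single estimate, and missing it is not evidence against the standard error.

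The case for their quantile forest under Cauchy errors is one of length: the least-squares interval is valid, but it does not shrink.

## 5 Discussion

In this paper, we have shown that BLB self-normalizes an honest forest under Assumptions 1–4. Its coverage can therefore survive the loss of asymptotic normality, of a finite variance and of consistency. The danger we identify is a skewed outcome combined with skewed treatment noise, and the redrawn interval corrects it under the conditions of Theorem 3.5.

Our results have several limitations. First, they are asymptotic for a fixed error law, with a scalar treatment and errors independent of the design. Second, they do not cover subsamples proportional to $n$. Third, Theorem 3.3 covers 95% and 99% intervals but not 90% intervals, whereas Theorem 3.5 covers all levels. Finally, the nuisance rates are assumed, and we do not derive them for a particular Lasso implementation.

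## Supplementary Materials

### S1 Assumptions

Throughout, $\nu>0$ is fixed, and $c,C$ denote positive constants that do not depend on $n$.

**Assumption 1 (Forest).** The leaf of $x_0$ is a product of intervals. It is determined by the data of $I$, the modifiers of $J$ and an independent seed, without regard to subject labels. It contains between $k$ and $2k$ members of $J$, where $k\ge1$ may depend on $n$. Moreover,

$$
s\le n^{1-\nu},\qquad G\to\infty,\qquad R\ge2,\qquad R\sqrt G\ge n^\nu N,\qquad GR\le n^C.
$$

**Assumption 2 (Design).** The density of $X$ is bounded away from zero and infinity. The functions $\theta,\ell,q$ are bounded and Lipschitz in Euclidean norm, uniformly in $n$. Also $E(\mathbf e\mid X,m,W)=0$ and, for every vector $v$ and every $j\le m$,

$$
E(\mathbf e\mathbf e^\top\mid X,m)\succeq cI,\qquad E(\|\mathbf e\|^4\mid X,m)\le C,\qquad E\{(v^\top W_j)^4\mid X,m\}\le C\|v\|^4 .
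$$

**Assumption 3 (Errors).** The vector $\boldsymbol\varepsilon$ has a fixed law and is independent of $(X,m,W,\mathbf e)$. Its entries are distributed as a nondegenerate variable $\varepsilon$. For some $\gamma>0$,

$$
Q(\lambda u)\le C\lambda^{-\gamma}Q(u)\quad\text{for }\lambda,u\ge1, \tag{3}
$$

and $|E\{\varepsilon1(|\varepsilon|\le u)\}|\le u^{1+o(1)}Q(u)$ as $u\to\infty$.

**Assumption 4 (Bias and nuisance).** Let $\Delta^2=E\sum_i\alpha_i\|X_i-x_0\|^2$, $r_\ell=\|\tilde\ell-\ell(x_0)\|$ and $\bar r=r_\ell+\|\tilde q-q(x_0)\|$. With probability tending to one,

$$
r_\ell+\Delta\le n^{-\nu},\qquad \Delta+\bar r\,(r_\ell+\Delta+N^{-1/2})\le n^{-\nu}a_n .
$$

**Assumption 5 (Regular variation).** The pair $(m,\mathbf e)$ has a fixed law and is independent of $X$. The tail $\bar F(u)=P(\|\boldsymbol\varepsilon\|>u)$ is regularly varying with index $-\kappa$, where $0<\kappa<2$. Given $\|\boldsymbol\varepsilon\|>u$, the direction $\boldsymbol\varepsilon/\|\boldsymbol\varepsilon\|$ converges in law to $\Theta$ as $u\to\infty$.

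Condition (3) is the stochastic compactness condition of Feller (1967). In a stable domain of attraction with index $\kappa\le2$, the function $Q$ is regularly varying with index $-\kappa$, so (3) follows from Potter's bounds. The truncated mean is at most $\int_0^uQ$ in absolute value, which suffices for $\kappa\le1$. For $\kappa>1$, absorb $E\varepsilon$ into the intercept and use the bound $uQ(u)+\int_u^\infty Q$.

For finite variance, Assumption 4 consists of the usual undersmoothing and product-rate conditions, with polynomial slack. Heavier tails weaken it. For $\kappa<2$, it holds after decreasing $\nu$ whenever $\tilde q$ is bounded and $r_\ell+\Delta\le n^{-\nu}\min(1,a_n)$. The outcome regression then need not be consistent. For balanced random-split trees with bounded $k$, $\Delta$ is polynomially small in $s$ (Wager and Athey, 2018).

### S2 Preparatory Results

We condition on the nuisance sample, on the event in Assumption 4. All bounds are uniform over that event. We have $n^\nu\le N\le n$. Since $u^2Q(u)$ is nondecreasing and (3) holds, $cN^{1/2}\le Na_n\le CN^{1/\gamma}$.

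The first lemma uses the potential-nearest-neighbor argument of Wager and Athey (2018). Put

$$
\mathcal N=\Big\{x:\prod_{l=1}^{p_x}|x_l-x_{0l}|\le\frac{k\log^2n}s\Big\},\qquad K_n=C\log^{p_x+1}n .
$$

**Lemma S1 (Localization).** *We have $nP(X\in\mathcal N)\le K_nN$, $w\le1/N$ everywhere, and $w\le e^{-c\log^2n}$ outside $\mathcal N$. With probability tending to one, no tree weights a subject outside $\mathcal N$, and at least $N/4$ subjects have $w_i\ge1/(4K_nN)$.*

*Proof.* For $v\le1$, the set $\{u\in[0,1]^{p_x}:\prod_lu_l\le v\}$ has volume $v\sum_{j<p_x}\log^j(1/v)/j!$. This gives the first bound. A subject enters a given tree with probability $s/n$ and receives weight at most $1/k$, so $w\le1/N$.

Suppose that a subject at $x\notin\mathcal N$ receives weight. Then the rectangle spanned by $x$ and $x_0$ contains at most $2k$ other members of $J$. Their number is binomial with mean at least $ck\log^2n$, so Chernoff's bound gives probability at most $e^{-c\log^2n}$. This bounds $w(x)$, and a union bound covers all $nGR$ pairs of subjects and trees.

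Let $\mathcal C=\{w\ge1/(4K_nN)\}$. In the identity $nEw(X)=1$, the set $\mathcal N\setminus\mathcal C$ contributes at most $1/4$ and the complement of $\mathcal N$ contributes $o(1)$. Since $w\le1/N$, we get $nP(X\in\mathcal C)\ge N/2$ for large $n$. Chebyshev's inequality finishes the proof. ∎

The exact scale of $L$ depends on the modifiers. Put $\mathcal Q(a)=\sum_iQ(a/w_i)$, with $Q(\infty)=0$, and let $A$ be the largest solution of $\mathcal Q(A)=1$. Let $\mathbf h_i$ have entries $w_i\varepsilon_{ij}1(j\le m_i)/m_i$, so that $w_i\psi_i^\circ=\mathbf h_i^\top\mathbf e_i$. Let $\mathcal G$ be the $\sigma$-field generated by all the $(X_i,m_i,\boldsymbol\varepsilon_i)$.

**Lemma S2 (Scale).** *With probability tending to one $A$ exists, and $A=a_nn^{o_p(1)}$. Further, $L=O_p(A)$, and both $D^2/A^2$ and $\sum_i\|\mathbf h_i\|^2/A^2$ are bounded away from zero and infinity in probability. For fixed $\lambda\ge1$,*

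$$
\liminf_nP\Big\{\sum_i\min(\lambda^2\|\mathbf h_i\|^2/A^2,1)\ge c\lambda^\gamma\Big\}\ge1-C\lambda^{-\gamma}. \tag{4}
$$

*Proof.* Fix $0<\delta<\nu/2$. By Lemma S1 and (3), with probability tending to one,

$$
\mathcal Q(n^{-\delta}a_n)\ge\tfrac N4Q(4K_nn^{-\delta}Na_n)\ge c(n^\delta/K_n)^\gamma\to\infty .
$$

Treating subjects inside and outside $\mathcal N$ separately also gives

$$
\mathcal Q(n^\delta a_n)\le O_p(K_nN)Q(n^\delta Na_n)+o(1)=o_p(1).
$$

Since $\mathcal Q$ is continuous and nonincreasing, the claims about $A$ follow. In particular, $\min_iA/w_i\ge NA\to\infty$ in probability. Hence (3) gives $\mathcal Q(\lambda A)\le C\lambda^{-\gamma}$ and $\mathcal Q(A/\lambda)\ge c\lambda^\gamma$ with probability tending to one.

Condition on the modifiers. The probability that some $w_i|\varepsilon_{ij}|$ exceeds $\lambda A$ is at most $\bar m\mathcal Q(\lambda A)$. The sum $\sum_{i,j}\min(w_i^2\varepsilon_{ij}^2,\lambda^2A^2)$ has mean at most $\bar m\lambda^2A^2$. Thus $\sum_i\|\mathbf h_i\|^2=O_p(A^2)$. The other upper bounds follow from $E(L^2\mid\mathcal G)=E(D^2\mid\mathcal G)\le C\sum_i\|\mathbf h_i\|^2$.

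The sum in (4) has independent terms in $[0,1]$ and mean at least $c\mathcal Q(A/\lambda)$. Its variance is at most its mean, so Chebyshev's inequality gives (4). By Assumption 2 and the Paley–Zygmund inequality,

$$
E[\min\{(v^\top\mathbf e)^2,1\}\mid X,m]\ge c\min(\|v\|^2,1). \tag{5}
$$

The same argument therefore proves (4) with $\mathbf h_i^\top\mathbf e_i$ in place of $\|\mathbf h_i\|$. Letting $\lambda\to\infty$ gives both lower bounds. ∎

For a function $f$ of one subject, write

$$
\mathbb T_{gr}f=\sum_i\alpha_{igr}f_i,\qquad \mathbb U_gf=E(\mathbb T_{g1}f\mid\text{data},\mathcal H_g),\qquad \mathbb Ff=\sum_i\alpha_if_i .
$$

Put $\|f\|_w^2=nE\{w(X)f^2\}$. By honesty, this equals $E\,\mathbb T_{gr}(f^2)$. Let $\eta_{gi}=1$ if $i\in\mathcal H_g$, and $\eta_{gi}=-1$ otherwise.

**Lemma S3 (Projection).** *If $\|f\|_w<\infty$, then*

$$
E(\mathbb U_gf)^2\le\|f\|_w^2,\qquad \operatorname{Var}(\mathbb U_gf)\le\frac{2\|f\|_w^2}{n^{\nu}},\qquad E\Big(\mathbb Ff-\frac1G\sum_g\mathbb U_gf\Big)^2\le\frac{\|f\|_w^2}{n^\nu N}.
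$$

*If also $E(f\mid X)=0$, then*

$$
E(\mathbb U_gf)^2\le\frac{2\|f\|_w^2}N,\qquad E\Big\{\mathbb U_gf-\sum_i(1+\eta_{gi})w_if_i\Big\}^2\le\frac{4\|f\|_w^2}{n^\nu N}.
$$

*Proof.* Given $\mathcal H_g$, the variable $\mathbb U_gf$ is a $U$-statistic of order $s$ on $n/2$ subjects. By the decomposition of Hoeffding (1948), its variance is at most $(2s/n)E(\mathbb T_{g1}f)^2$. Its mean squared distance from its Hájek projection is at most $(2s/n)^2E(\mathbb T_{g1}f)^2$.

Jensen's inequality gives $E(\mathbb T_{g1}f)^2\le\|f\|_w^2$. The trees are independent given the data and the bags, and $GR\ge n^\nu N$. This proves the first display.

Now let $E(f\mid X)=0$. The weight $\alpha_{ig1}$ depends on subject $i$ only through $X_i$. Hence the cross terms in $E(\mathbb T_{g1}f)^2$ vanish, which gives $E(\mathbb T_{g1}f)^2\le\|f\|_w^2/k$. For the same reason, the mean of a tree containing subject $i$, given that subject's data, is $(n/s)w_if_i$. The Hájek projection is therefore $2\sum_{i\in\mathcal H_g}w_if_i$. The second display follows from $N=kn/s$. ∎

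### S3 Proofs of the Main Theorems

**Proof of Theorem 3.1.** We truncate the errors in the scores only. The trees are still grown on the original data, which Lemma S3 permits.

*Step (i). Truncation.* Put $\delta=\nu/8$, $t=n^\delta Na_n$ and $\varepsilon_{ij}^t=\varepsilon_{ij}1(|\varepsilon_{ij}|\le t)$. The probability that truncation affects a subject in $\mathcal N$ is at most $\bar mK_nNQ(t)\le CK_nn^{-\gamma\delta}\to0$. Since $Q(t)\le1/N$, Assumption 3 gives, for large $n$,

$$
E(\varepsilon^t)^2\le t^2Q(t)\le n^{2\delta}Na_n^2,\qquad |E\varepsilon^t|\le n^{2\delta}a_n. \tag{6}
$$

Also $P(|\varepsilon|>u)\le Cu^{-\gamma}$, so all errors and treatment noises are at most $n^C$ in absolute value with probability tending to one. By Lemma S1,

$$
\sum_{i:X_i\notin\mathcal N}w_i\|\boldsymbol\varepsilon_i\|(1+\|\mathbf e_i\|)=o_p(A). \tag{7}
$$

*Step (ii). Expansion of the score.* Let $d_i=\|X_i-x_0\|$, $v_i=\ell(X_i)-\tilde\ell$ and $u_i=q(X_i)-\tilde q-\theta_0v_i$. Then $\|v_i\|\le C(r_\ell+d_i)\le C$, $\|u_i\|\le C(\bar r+d_i)$, and

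$$
\psi_i(\theta_0)=\frac1{m_i}\sum_j\big[\varepsilon_{ij}+\{\theta(X_i)-\theta_0\}e_{ij}+u_i^\top W_{ij}\big](e_{ij}+v_i^\top W_{ij}).
$$

Replace $\varepsilon$ by $\varepsilon^t$, multiply by $1(X_i\in\mathcal N)$, and write the result as $\xi_i+\rho_i$, where

$$
\xi_i=1(X_i\in\mathcal N)\,m_i^{-1}\sum_j\varepsilon_{ij}^te_{ij}.
$$

Then $E(\xi\mid X)=0$. Put $\bar\rho=E(\rho\mid X)$. Using (6) and $E(\mathbf e\mid X,m,W)=0$, we obtain

$$
|\bar\rho_i|\le C\{(n^{2\delta}a_n+\bar r)(r_\ell+d_i)+d_i\},
$$

$$
E(\rho_i^2\mid X_i)\le C\{n^{2\delta}Na_n^2(r_\ell+d_i)^2+(\bar r+d_i)^2\}.
$$

Since $\|d\|_w=\Delta$ and $Na_n^2\ge c$, Assumption 4 yields

$$
\|\bar\rho\|_w^2\le Cn^{4\delta-2\nu}a_n^2,\qquad \|\rho-\bar\rho\|_w^2\le Cn^{2\delta-2\nu}Na_n^2,\qquad E(\xi^2+\rho^2\mid X)\le Cn^{2\delta}Na_n^2. \tag{8}
$$

Apply Lemma S3 to $\xi$, $\rho-\bar\rho$ and $\bar\rho$. It shows that $\mathbb U_g(\xi+\rho)-\sum_i(1+\eta_{gi})w_i\xi_i$ has second moment at most $Cn^{-\nu/2}a_n^2$. Put $L_g=\sum_i\eta_{gi}w_i\psi_i^\circ$. Markov's inequality, Step (i) and $A=a_nn^{o_p(1)}$ give

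$$
\frac1G\sum_g\{\mathbb U_g(\xi+\rho)-L-L_g\}^2=o_p(A^2). \tag{9}
$$

*Step (iii). The estimator.* Given the data, the $L_g$ are independent and centered, with variance $(nD^2-L^2)/(n-1)=D^2\{1+o_p(1)\}$. A half-sample can be generated by pairing the subjects at random and choosing one member of each pair by a fair coin. Given the pairing, $L_g$ is a sum of independent signs whose squared coefficients total at most $2D^2$. Its fourth moment is therefore at most $12D^4$. As $G\to\infty$,

$$
G^{-1}\sum_gL_g=o_p(D),\qquad G^{-1}\sum_gL_g^2=D^2\{1+o_p(1)\}. \tag{10}
$$

By (8)–(10) and Lemma S3, $\mathbb F(\xi+\rho)=L+o_p(A)$. The left side equals $\hat M(\hat\theta-\theta_0)$ with probability tending to one.

Let $\mu_i=1(X_i\in\mathcal N)m_i^{-1}\sum_j\tilde T_{ij}^2$ and $M_n=nE\{w(X)\mu\}$. Assumption 2 and Lemma S1 give $c\le M_n\le C$ and $E(\mu^2\mid X)\le C$. By Lemma S3,

$$
G^{-1}\sum_g(\mathbb U_g\mu-M_n)^2=o_p(1),\qquad \hat M=M_n+o_p(1). \tag{11}
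$$

In particular, $\hat x=(\hat\theta-\theta_0)/A=L/(AM_n)+o_p(1)=O_p(1)$.

*Step (iv). The variance estimator.* For real $x$, put $\phi^x=\xi+\rho-xA\mu$ and

$$
H(x)=\frac1G\sum_g(\mathbb U_g\phi^x)^2,\qquad \hat H(x)=\frac1{GR(R-1)}\sum_g\sum_{r\ne r'}\mathbb T_{gr}\phi^x\,\mathbb T_{gr'}\phi^x .
$$

By (1), $\hat H=\hat H(\hat x)$ with probability tending to one. By (9)–(11), $H(\hat x)=D^2+o_p(A^2)$, and $H(x)=O_p(A^2)$ for fixed $x$.

Fix $x$, and condition on the data and the bags. Each $\alpha_{igr}$ then has mean at most $1/N$. By Jensen's inequality, each $\mathbb T_{gr}\phi^x$ has variance at most $S=N^{-1}\sum_i(\phi_i^x)^2$. The variance formula for a $U$-statistic of order two gives

$$
E[\{\hat H(x)-H(x)\}^2\mid\text{data, bags}]\le\frac{4H(x)S}{GR}+\frac{4S^2}{GR^2}.
$$

Since $\phi^x$ vanishes outside $\mathcal N$, Lemma S1 and (8) give $S=O_p(n^{3\delta}NA^2)$. The last display is thus $o_p(A^4)$, because $R\sqrt G\ge n^\nu N$.

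Finally, $\hat H(x)-H(x)$ is a quadratic polynomial in $x$. It is $o_p(A^2)$ at $x=-1,0,1$, and hence also at $\hat x=O_p(1)$. So $\hat H=D^2+o_p(A^2)$, and Lemma S2 completes the proof. ∎

**Proof of Theorem 3.2.** (a) In the normal domain of attraction, $P(|\varepsilon|>u)=o\{Q(u)\}$. Since $\mathcal Q(A/\lambda)\le\lambda^2$ for $\lambda\ge1$, a union bound gives $\max_i\|\mathbf h_i\|=o_p(A)$.

Given $\mathcal G$, the terms $\mathbf h_i^\top\mathbf e_i$ are independent and centered. Their total variance is of exact order $\sum_i\|\mathbf h_i\|^2$, and their fourth moments sum to $o_p(A^4)$. By Lemma S2, Lyapunov's theorem applies to $L$, and Chebyshev's inequality gives $D^2/\operatorname{Var}(L\mid\mathcal G)\to1$ in probability. Theorem 3.1 gives the claim.

(b) For continuous $f$ with $|f(v)|\le C\min(\|v\|^2,1)$, we have

$$
\frac{Ef(\boldsymbol\varepsilon/u)}{\bar F(u)}\longrightarrow\int_0^\infty Ef(z\Theta)\,\kappa z^{-\kappa-1}dz\qquad(u\to\infty). \tag{12}
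$$

On $\{\|v\|>\delta\}$ this is regular variation, and Karamata's theorem bounds the remainder by $C\delta^{2-\kappa}$.

Taking $f(v)=\min(v_1^2,1)$ shows that $Q(u)/\bar F(u)$ has a limit $c_1$. The limit is positive, because identical marginals give $\bar F(u)\le\bar m^2Q(u)$. In particular $P(\Theta_1\ne0)>0$, so $P(V\ne0)>0$ and $\chi>0$ almost surely. With $A'=c_1^{-1/\kappa}A$, we get $\sum_i\bar F(A'/w_i)\to1$ in probability.

Now fix $x\in\mathbb R$ and $y\ge0$, and take

$$
f(v)=E\{1-\exp(\mathrm ixU_v-yU_v^2)\},\qquad U_v=m^{-1}\sum_{j\le m}v_je_j .
$$

This function is $O(\|v\|^2)$ at zero because $EU_v=0$. Given the modifiers, the mean of $\exp(\mathrm ixL/A'-yD^2/A'^2)$ is $\prod_i\{1-Ef(w_i\boldsymbol\varepsilon/A')\}$. Since $\min_iA'/w_i\to\infty$, (12) shows that this product tends in probability to $e^{-\Lambda(x,y)}$, where

$$
\Lambda(x,y)=\int_0^\infty E\{1-\exp(\mathrm ixzV-yz^2V^2)\}\,\kappa z^{-\kappa-1}dz. \tag{13}
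$$

By the exponential formula for Poisson processes, $e^{-\Lambda(x,y)}=E\exp(\mathrm ix\zeta-y\chi)$. Hence $(L/A',D^2/A'^2)\overset d\to(\zeta,\chi)$.

Since $r_\ell+\Delta\to0$, we have $M_n\to M=E(m^{-1}\sum_{j\le m}e_j^2)$. Theorem 3.1 gives the result with $B_n=A'/M$.

In the last case of the theorem, $uQ(u)\to c_2\in(0,\infty)$, so $A=\{c_2+o_p(1)\}\sum_iw_i$. The sum has mean one and variance at most $1/N$. Thus $A\to c_2$ in probability. ∎

**Proof of Theorem 3.3.** We use the theorem of Bakirov and Székely (2006); see also Ibragimov and Müller (2010, Theorem 1). Let $U_1,\dots,U_n$ be independent centered normal variables with arbitrary variances, not all zero. Then the two-sided Student test of nominal level $\alpha'\le2\Phi(-\sqrt3)=0.0832\ldots$ rejects with probability at most $\alpha'$.

Write $S_n=\sum_iU_i/(\sum_iU_i^2)^{1/2}$. The squared Student statistic is $(n-1)S_n^2/(n-S_n^2)$, which is at least $S_n^2$ when $|S_n|\ge1$. Student critical values converge to normal ones. So for $\sqrt3<z'<z''$ and all large $n$, uniformly in the variances,

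$$
P(|S_n|>z'')\le2\Phi(-z'). \tag{14}
$$

(a) Condition on the $(X_i,m_i,\mathbf e_i)$ and on the mixing covariance matrices. The $w_i\psi_i^\circ$ are then independent centered normal variables, and they are not all zero with probability tending to one. Apply (14) and Theorem 3.1 with $z''<z_{1-\alpha/2}$, and let $z'$ increase to $z_{1-\alpha/2}$.

(b) Either condition makes $V$ symmetric. A change of variables in (13) gives

$$
\Lambda(x,y)=E|V|^\kappa\int_0^\infty\{1-\cos(xz)e^{-yz^2}\}\,\kappa z^{-\kappa-1}dz. \tag{15}
$$

The factor $E|V|^\kappa$ only rescales $(\zeta,\sqrt\chi)$. The law of $\zeta/\sqrt\chi$ is therefore the same for every symmetric $V$, and we may compute it with $V$ standard normal. Given the $\Gamma_l$, inequality (14) applies to the partial sums in (2). Passing to the limit gives $P(|\zeta|/\sqrt\chi>z'')\le2\Phi(-z')$. We conclude as in (a), using Theorem 3.2. ∎

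**Proof of Theorem 3.4.** The real part of (13) is the right side of (15) with $\kappa=1$. For the imaginary part, put $g(z)=\sin(xz)e^{-yz^2}$. Since $g$ is odd and $EV=0$,

$$
\int_\delta^\infty\frac{Eg(zV)}{z^2}dz=E\Big\{V\int_{\delta|V|}^\infty\frac{g(z)}{z^2}dz\Big\}=E\Big\{V\int_{\delta|V|}^\delta\frac{g(z)}{z^2}dz\Big\}.
$$

We have $|g(z)|\le|xz|$ and $g(z)/z\to x$ at zero. By dominated convergence, the last expression tends to $-xE(V\log|V|)$ as $\delta\to0$. Hence $\operatorname{Im}\Lambda=xE(V\log|V|)$, and

$$
(\zeta,\sqrt\chi)\overset d=E|V|\,(\zeta_0+b,\sqrt{\chi_0}).
$$

Theorem 3.2 gives the limit of $t_n$.

In the Bernoulli design, $V=\Theta(T-\pi)$ with $\Theta=\pm1$. Thus

$$
E|V|=2\pi(1-\pi),\qquad E(V\log|V|)=E\Theta\;\pi(1-\pi)\log\frac{1-\pi}\pi,
$$

which gives $b$. The upper limit of the coverage is at most $P(|\zeta_0+b|\le z_{1-\alpha/2}\sqrt{\chi_0})$. This tends to zero as $|b|\to\infty$, since the law of $(\zeta_0,\chi_0)$ does not depend on $\pi$. ∎

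**Proof of Theorem 3.5.** Let $\hat{\mathbf h}_i$ have entries $\alpha_i\hat\varepsilon_{ij}1(j\le m_i)/m_i$, so that $L^\dagger=\sum_i\hat{\mathbf h}_i^\top\mathbf e_i^\dagger$.

*Step (i). The coefficients.* Attach to each subject an independent fair sign $\omega_i$, which the trees ignore, and apply Lemma S3 to $\omega_if_i$. Averaging over the signs removes all cross terms. With $\bar\eta_i=G^{-1}\sum_g\eta_{gi}$, we obtain

$$
E\sum_i\{\alpha_i-(1+\bar\eta_i)w_i\}^2f_i^2\le\frac{C\|f\|_w^2}{n^\nu N},\qquad E\sum_i\alpha_i^2f_i^2\le\frac{C\|f\|_w^2}N .
$$

Use the first bound with $f_i=\varepsilon_{ij}^t1(j\le m_i)$. The $\bar\eta_i$ are independent of the data and have second moment $1/G$. Together with (6), (7) and Lemmas S1–S2, this gives

$$
\sum_i\sum_{j\le m_i}(\alpha_i-w_i)^2\varepsilon_{ij}^2=o_p(A^2).
$$

Next, $\hat\varepsilon_{ij}-\varepsilon_{ij}=\{\theta(X_i)-\theta_0\}e_{ij}+u_i^\top W_{ij}-(\hat\theta-\theta_0)\tilde T_{ij}$. The second bound and Assumption 4 give

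$$
\sum_i\sum_{j\le m_i}\alpha_i^2(\hat\varepsilon_{ij}-\varepsilon_{ij})^2=O_p\{(\Delta^2+\bar r^2+A^2)/N\}=o_p(A^2).
$$

Therefore $\sum_i\|\hat{\mathbf h}_i-\mathbf h_i\|^2=o_p(A^2)$.

*Step (ii). The redrawn law.* Let $P_e$ be the law of $\mathbf e$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. The subjects defining $\hat P_e$ are selected independently of their $\mathbf e_i$, and their number tends to infinity in probability. Their residual vectors differ from $\mathbf e_i$ by $O(r_\ell+1/\log n)$ in root mean square. Hence $\mathcal W_2(\hat P_e,P_e)=o_p(1)$.

Couple each $\mathbf e_i^\dagger$ optimally with a vector $\mathbf e_i'\sim P_e$, independently over $i$. Both laws are centered. Given the data and the forest, the second moment of $L^\dagger-\sum_i\mathbf h_i^\top\mathbf e_i'$ is thus at most

$$
O_p(1)\sum_i\|\hat{\mathbf h}_i-\mathbf h_i\|^2+2\mathcal W_2^2(\hat P_e,P_e)\sum_i\|\mathbf h_i\|^2=o_p(A^2).
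$$

Let $\hat F_n$ be the conditional distribution function of $L^\dagger/A$, and let $F_n$ be that of $L/A$ given $\mathcal G$. The sum $\sum_i\mathbf h_i^\top\mathbf e_i'/A$ has conditional distribution function $F_n$. So the Lévy distance between $\hat F_n$ and $F_n$ is $o_p(1)$.

*Step (iii). Calibration.* We use the inequality of Esseen (1968). For independent variables $U_i$ with independent copies $U_i'$,

$$
\sup_xP\Big(x\le\sum_iU_i\le x+1\Big)\le C\Big[\sum_iE\min\{(U_i-U_i')^2,1\}\Big]^{-1/2}.
$$

Apply it, given $\mathcal G$, to $U_i=\lambda\mathbf h_i^\top\mathbf e_i/A$. Inequality (5) also holds for $\mathbf e-\mathbf e'$. By (4), with limiting probability at least $1-C\lambda^{-\gamma}$, every interval of length $1/\lambda$ has $F_n$-mass at most $C\lambda^{-\gamma/2}$.

Since $\lambda$ is arbitrary, Step (ii) gives $\sup_x|\hat F_n(x)-F_n(x)|=o_p(1)$. The largest jump of $F_n$ is also $o_p(1)$, so $F_n(L/A)$ converges in law to the uniform distribution on $[0,1]$.

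Put $Z_n=\hat M(\hat\theta-\theta_0)/A=L/A+o_p(1)$. Both $\hat F_n(Z_n)$ and $\hat F_n(Z_n-)$ equal $F_n(L/A)+o_p(1)$. The event $\theta_0\in\mathcal I_n^\dagger$ says that $Z_n$ lies between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat F_n$. Its probability therefore tends to $1-\alpha$. ∎
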